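\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\oP}{o_{\mathbf P}}
\newcommand{\OP}{O_{\mathbf P}}
\newcommand{\Pb}{\overline\Phi}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Asymptotic FDR Control with Gaussian Knockoffs:\\
A Short Proof That Two Moments Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Gao, Lv and Xu showed that Gaussian knockoffs matching only two moments of the covariates control the false discovery rate (FDR) asymptotically, for statistics built from marginal correlations, least squares, or the debiased Lasso. We give a short, elementary proof covering all three. After a rotation, the tail event of a knockoff statistic is a union of two quadrants. We smooth each quadrant by a product of logistic functions. The derivatives of this product are bounded by multiples of the product itself, so Lindeberg's replacement argument yields relative errors directly. No moderate deviation theorem, Wasserstein bound or eigenvalue rigidity is needed. The proof also shows that the FDR bound holds without the earlier assumption on the negative tails of the nonnull statistics.
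\end{abstract}

\section{Introduction}

The model-X knockoff filter \citep{CFJL} selects features by comparing each one with a synthetic copy. Its finite-sample FDR guarantee requires the copies to be exchangeable with the features, which calls for knowledge of the covariate distribution. In practice the copies are often generated as if the covariates were Gaussian, and then only means and covariances are exchangeable.

\citet{FGLX}, henceforth FGLX, proved that this is asymptotically enough. Their Theorem 1 reduces FDR control to three conditions, and their Theorems 2--4, which contain the difficulty, verify those conditions for three statistics. The verification needs tail probabilities, nearly as small as the reciprocal of the dimension, with vanishing \emph{relative} error. FGLX obtain them from the Wasserstein central limit theorem of \citet{FK} and estimates of bivariate Gaussian integrals, with a four-dimensional extension for pairs of features. For least squares they also use eigenvalue rigidity, a generalized Azuma inequality, and a resolvent comparison with a Gaussian design. This suggests a question:
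\begin{itemize}
\item Can the sufficiency of two moments be read off from a second-order Taylor expansion?
\end{itemize}

We show that it can, and reprove Theorems 1--4 of FGLX under the same numbering. The central step is Lemma \ref{lem:lind}, a multiplicative form of Lindeberg's argument. It handles single features, pairs of features and perturbed covariances at once. Our outside inputs are the Bernstein and Burkholder inequalities, a textbook bound on singular values and, for heavy tails only, the one-dimensional Berry--Esseen theorem. Remarks \ref{rem:N}--\ref{rem:dl} compare our hypotheses with those of FGLX and spell out the conventions that their proofs use tacitly.

Earlier analyses of misspecified knockoffs rest on Kullback--Leibler divergence \citep{BCS} or coupling \citep{ARK}. Some control of dependence is unavoidable, since marginal symmetry of the null statistics does not by itself bound the FDR \citep{Zh}. We keep from FGLX the plan of comparing null counts with their Gaussian means. Several tools are also borrowed. Passing to sums and differences is familiar from fixed-design knockoffs and mirror statistics \citep{BC,XZL,DLXL}. \citet{EL} apply Lindeberg's method to ratios with exponential test functions, and the smooth maximum used by \citet{CCK} has stability properties like those of our logistic products. The grid argument of Lemma \ref{lem:grid} is a variant of those in \citet{Liu} and \citet{ARK}. The leave-one-out resolvent calculation is classical \citep{BS}, and the expansion of the debiased Lasso is due to \citet{ZZ} and \citet{vdG}.

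Section \ref{sec:frame} develops the general argument, Section \ref{sec:stat} applies it to the three statistics, and Section \ref{sec:disc} discusses its scope. The Supplementary Material below completes the proofs.

\subsection{Notation}

Limits are taken as $n\to\infty$ with $p\to\infty$, and $L=\log p$. Constants $c,C>0$ depend only on the FDR level and the constants in the hypotheses. We write $a\gg b$ if $a/b\to\infty$, and use $\lesssim,\asymp$ for bounds up to constants. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\|\cdot\|_{\psi_1},\|\cdot\|_{\psi_2}$ are the sub-exponential and sub-Gaussian norms. A statement containing $\pm$ is made for both signs. The standard normal tail $\Pb$ satisfies
\begin{equation}\label{eq:mills}
-(\log\Pb)'(x)\le 1+(x\vee0)\ \ (x\in\R),\qquad
-(\log\Pb)'(x)\asymp1+x,\quad \Pb(x)\le e^{-x^2/2}\ \ (x\ge0).
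\end{equation}

\section{A general framework}\label{sec:frame}

\subsection{Model setting and the knockoffs procedure}

We observe $n$ independent copies of $(X,Y)$. Here $X\in\R^p$ is centered with covariance $\Sigma_X$, and $Y=\mathcal F(X_{\cH_1})+\xi$ with $\xi$ independent of $X$. The null set $\cH_0=[p]\setminus\cH_1$ has size $p_0$; we may assume $p_0\ge1$. For a diagonal matrix $D$ with $2D-D\Sigma_X^{-1}D\succ0$, the Gaussian knockoffs are
\[
\widehat X=(I-D\Sigma_X^{-1})X+(2D-D\Sigma_X^{-1}D)^{1/2}\mathsf E,
\]
where $\mathsf E\sim\mathcal N(0,I_p)$ is independent of $(X,\xi)$. The vector $Z=(X^\top,\widehat X^\top)^\top$ has covariance
\begin{equation}\label{eq:Sigma}
\Sigma=\begin{pmatrix}\Sigma_X&\Sigma_X-D\\ \Sigma_X-D&\Sigma_X\end{pmatrix}.
\end{equation}
Bold letters $\bm X,\widehat{\bm X},\bm Z,\bm Y,\bm\xi$ stack the $n$ observations, and a subscript on a matrix selects a column.

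Given statistics $W_1,\dots,W_p$, the procedure selects $\widehat{\mathcal S}=\{j:W_j\ge T_q\}$, where $q\in(0,1)$ is fixed and
\[
T_q=\min\Big\{t\in\{|W_1|,\dots,|W_p|\}:\frac{\#\{j:W_j\le-t\}}{\#\{j:W_j\ge t\}\vee1}\le q\Big\},\qquad\min\emptyset=\infty.
\]
With $N_\pm(t)=\#\{j\in\cH_0:\pm W_j\ge t\}$, we have $\mathrm{FDP}=N_+(T_q)/(|\widehat{\mathcal S}|\vee1)$ and $\mathrm{FDR}=\E\,\mathrm{FDP}$.

\subsection{Criteria for asymptotic FDR control}

The three conditions of FGLX involve a sequence $\alpha_n>0$:
\begin{itemize}
\item[(1)] $\sup_{0<t<\alpha_n}|\E N_+(t)/\E N_-(t)-1|=o(1)$;
\item[(2)] $\sup_{0<t<\alpha_n}|N_\pm(t)/\E N_\pm(t)-1|=\oP(1)$;
\item[(3)] $\Prob(T_q>\alpha_n)=o(1)$.
\end{itemize}
We will verify them, but FDR control is reached sooner through two other conditions. These involve a nonrandom function $\mu\ge0$ and positive sequences $a_n,\omega_n$:
\begin{itemize}
\item[(A)] $\sup_{t\ge0}|N_\pm(t)-\mu(t)|/(\mu(t)+a_n)=\oP(1)$;
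\item[(B)] with probability tending to one, $\min_jW_j>-\omega_n$ and $\#\{j:W_j\ge\omega_n\}\ge3a_n/4$.
\end{itemize}

\begin{theorem}\label{thm:gen}
If conditions \textup{(1)--(3)} hold, or if \textup{(A)} and \textup{(B)} hold, then $\mathrm{FDP}\le q+\oP(1)$, and hence $\limsup_n\mathrm{FDR}\le q$.
\end{theorem}

\begin{proof}
By definition, $N_-(T_q)\le q(|\widehat{\mathcal S}|\vee1)$. Conditions (1) and (2) give $N_+\le(1+\oP(1))N_-$ uniformly on $(0,\alpha_n)$. This extends to $\alpha_n$ by left continuity, and to $0$ because a zero statistic is counted on both sides. By condition (3) it applies at $T_q$.

On the event in (B), the smallest $W_j\ge\omega_n$ is an admissible threshold, so $|\widehat{\mathcal S}|\ge3a_n/4$. Then (A) gives $N_+(T_q)\le(1+\oP(1))N_-(T_q)+\oP(a_n)\le(q+\oP(1))|\widehat{\mathcal S}|$.
\end{proof}

\subsection{Symmetry via moments matching}\label{sec:mm}

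Each of our statistics has the form $W=|x|-|y|$. With $U=x+y$ and $V=x-y$, it equals $\operatorname{sign}(UV)\min(|U|,|V|)$. Thus
\begin{equation}\label{eq:quad}
\{\pm W\ge t\}=\bigcup_{e\in\{-1,1\}}\{eU\ge t,\ \pm eV\ge t\},\qquad t\ge0.
\end{equation}
Fix a $2p\times2p$ covariance matrix $\Gamma$ with spectrum in $[1/C,C]$ and $\Gamma_{jj}=\Gamma_{j+p,j+p}$ for all $j$. By \eqref{eq:Sigma}, multiples of $\Sigma$ and $\Sigma^{-1}$ have the latter property. Fix also numbers $\theta_j$ that vanish on $\cH_0$.

If $G\sim\mathcal N(0,\Gamma)$, then $G_j+G_{j+p}$ and $G_j-G_{j+p}$ are \emph{independent}, with standard deviations $u_j,v_j\asymp1$. By \eqref{eq:quad}, the two tails of $|\theta_j+G_j|-|G_{j+p}|$ at $t\ge0$ are therefore
\[
\cP_j^\pm(t)=\sum_{e\in\{-1,1\}}\Pb\Big(\frac{t-e\theta_j}{u_j}\Big)\Pb\Big(\frac{t\mp e\theta_j}{v_j}\Big).
\]
We use this formula for all real $t$. For a null feature, both tails equal $2\Pb(t/u_j)\Pb(t/v_j)$. Put
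\[
\mu(t)=\sum_{j\in\cH_0}\cP_j^+(t),\qquad \cP(t)=\mu(t)/p_0.
\]
Call distinct nulls $j,\ell$ \emph{neighbors} if the block of $\Gamma$ indexed by $\{j,j+p\}\times\{\ell,\ell+p\}$ is nonzero, and let $m_n$ be the largest number of neighbors of a null.

The following lemma transfers smoothed quadrant probabilities from Gaussian vectors to sums.

\begin{lemma}\label{lem:lind}
Let $\lambda>0$, $\phi(x)=(1+e^{-\lambda x})^{-1}$ and $f(x)=\prod_{k=1}^d\phi(x_k-t_k)$, where $d\le4$ and the $t_k$ are arbitrary. Let $S=\sum_{i=1}^n\zeta_i$, where the $\zeta_i\in\R^d$ are independent and centered, with coordinates of $\psi_1$-norm at most $K$. Let $G$ be centered Gaussian with $\|\cov S-\cov G\|_{\max}\le\kappa$. There are absolute constants $c,C$ such that, if $\lambda K\le c$,
\[
\Big|\log\frac{\E f(S)}{\E f(G)}\Big|\le C(n\lambda^3K^3+\lambda^2\kappa).
\]
\end{lemma}

\begin{proof}
From $\phi'=\lambda\phi(1-\phi)$ we get $|\phi^{(r)}|\le\lambda^r\phi$ for $r\le3$. So each partial derivative of $f$ of order $r\le3$ is at most $\lambda^rf$ in absolute value, and $|\log f(x+h)-\log f(x)|\le\lambda\|h\|_1$. The second-order Taylor expansion of $f(x+h)$ thus has error at most $(\lambda\|h\|_1)^3e^{\lambda\|h\|_1}f(x)$.

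Take independent centered Gaussian vectors $\gamma_i$ with $\cov\gamma_i=\cov\zeta_i$. Their coordinates have $\psi_1$-norm at most $CK$. Since two moments match, for every $x$,
\[
|\E f(x+\zeta_i)-\E f(x+\gamma_i)|\le C\lambda^3K^3f(x),\qquad
\E f(x+\gamma_i)\ge f(x)\,\E e^{-\lambda\|\gamma_i\|_1}\ge f(x)/2.
\]
Integrating $x$ against the law of the other summands shows that replacing $\zeta_i$ by $\gamma_i$ changes the expectation by a factor $1+O(\lambda^3K^3)$. After $n$ replacements, $S$ has become $G'=\sum_i\gamma_i$.

Finally, take $G$ independent of $G'$ and let $F(s)=\E f(\sqrt s\,G'+\sqrt{1-s}\,G)$. Gaussian integration by parts gives $F'(s)=\frac12\sum_{k,l}(\cov G'-\cov G)_{kl}\,\E\,\partial_k\partial_lf$. Hence $|(\log F)'|\le8\lambda^2\kappa$.
\end{proof}

For a set $J$ with $\cH_0\subset J\subset[p]$, consider the two estimates
\begin{gather}
\Prob(\pm W_j\ge t)=(1+o(1))\cP_j^\pm(t)+O(1/p)\quad\text{uniformly in }j\in J,\ t\ge0,\tag{T}\label{T}\\
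\sup_{t\ge0}\frac{|N_\pm(t)-\mu(t)|}{\mu(t)+h_n}=\oP(1)\quad\text{for every sequence }h_n\gg m_n+1.\tag{U}\label{U}
\end{gather}
Both follow from Lemma \ref{lem:lind} whenever the underlying scores are nearly linear.

\begin{proposition}\label{prop:main}
Suppose that $W_j=|\theta_j+S_j+R_j|-|S_{j+p}+R_{j+p}|$ for $j\in J$, where the random vectors $S,R$ are indexed by $J\cup(J+p)$ and satisfy the following.
\begin{itemize}
\item[\textup{(a)}] $S$ is a sum of $n$ independent centered vectors with coordinates of $\psi_1$-norm at most $B_n/\sqrt n$, where $B_n^3L^7=o(\sqrt n)$.
\item[\textup{(b)}] $\max_{k,l}|\cov(S_k,S_l)-\Gamma_{kl}|=o(L^{-5})$.
\item[\textup{(c)}] $\Prob(\|R\|_\infty>1/(2L))=O(1/p)$.
\end{itemize}
Then \eqref{T} and \eqref{U} hold. It is enough that \textup{(a)--(c)} hold conditionally on some random element, with nonrandom rates, outside an event of probability $O(1/p)$.
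\end{proposition}

When $a_n\gg m_n+1$, estimate \eqref{U} contains (A). To recover conditions (1)--(3) as well, take $a_n\le p$ and $\alpha_n=\cP^{-1}(qa_n/(2p))$ as in FGLX, and assume
\begin{equation}\tag{N}\label{N}
\sum_{j\in\cH_1}\Prob(W_j<-\alpha_n)=o(a_n),\qquad a_np_0/p\gg m_n+1.
\end{equation}

\begin{proposition}\label{prop:three}
Assume \eqref{T}, \eqref{U}, \eqref{N}, and \textup{(B)} with $\omega_n\gg\sqrt L$. Suppose that either $J=[p]$, or the $|W_j|$ are distinct with probability tending to one. Then conditions \textup{(1)--(3)} hold for this $\alpha_n$.
\end{proposition}

\begin{remark}\label{rem:N}
The first half of \eqref{N} is condition (C4) or (O5) of FGLX. The second follows from $a_n\gg m_n+1$ when $p_0\gtrsim p$, which their proofs use without listing it. Some such requirement is necessary, because condition (2) is false when $p_0=1$. Our FDR bounds use neither half.
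\end{remark}

\section{Statistics based on two moments}\label{sec:stat}

Each subsection specifies $W_j$, $\theta_j$ and $\Gamma$. In each case $\cP$ is the function that FGLX denote by the same letter. The signal condition is common to all three:
\begin{itemize}
\item[(S)] There is a set $\mathcal A\subset\cH_1$ with $a_n=|\mathcal A|\gg m_n+1$ and $\theta_{\min}=\min_{j\in\mathcal A}|\theta_j|\gg\sqrt L$.
\end{itemize}
A statistic may be defined arbitrarily where its formula is singular.

\subsection{Marginal correlation}\label{sec:mc}

Assume that $X_1,\dots,X_p$ are independent with variances $\sigma_j^2\in[1/C,C]$, that $D=\Sigma_X$, and that $0<\|Y\|_{\psi_1}\le C(\E Y^2)^{1/2}$. Set
\[
W_j=\frac{|\bm X_j^\top\bm Y|-|\widehat{\bm X}_j^\top\bm Y|}{\|\bm Y\|},\qquad
\theta_j=\frac{\sqrt n\,\E X_jY}{(\E Y^2)^{1/2}},\qquad\Gamma=\Sigma.
\]
Here $\Gamma$ is diagonal, so $m_n=0$.

\begin{theorem}\label{thm:mc}
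Assume \textup{(S)} and one of the following:
\begin{itemize}
\item[\textup{(i)}] $\max_j\|X_j\|_{\psi_1}\le C$ and $\log p=o(n^{1/20})$;
\item[\textup{(ii)}] $\max_j\E|X_j|^3\le C$ and $p\log n=O(\sqrt n)$.
\end{itemize}
Then $\limsup_n\mathrm{FDR}\le q$. Under \eqref{N}, conditions \textup{(1)--(3)} hold too.
\end{theorem}

\begin{remark}
FGLX require $\theta_{\min}\gtrsim L$ in case (i), where their proof takes $\log p=o(n^c)$ with $c<1/50$. In case (ii) they require $\theta_{\min}\gtrsim p^{2/\mathfrak q}L$ under $\mathfrak q\ge3$ moments. Both signal conditions imply (S). Since $W_j$ is scale invariant, we measure the sub-exponential norm of $Y$ relative to its scale. This is automatic under their assumptions if $\E Y^2\gtrsim1$, and it is implicit in their bound on $\|\bm Y\|_\infty/\|\bm Y\|$.
\end{remark}

\subsection{Coefficient difference with ordinary least squares}\label{sec:ols}

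In this subsection and the next, we assume a linear model:
\begin{itemize}
\item[(R)] $Y=X^\top\beta+\xi$ with $\beta_j=0$ on $\cH_0$. The noise is centered, with $\|\xi\|_{\psi_2}\le C$ and variance $\sigma_\xi^2\ge1/C$. The spectrum of $\Sigma$ lies in $[1/C,C]$.
\end{itemize}
Write $\Omega=\Sigma^{-1}$ and $x=\Sigma^{-1/2}Z$, and extend $\beta$ by zeros to $\R^{2p}$. Given an estimator $\widehat\beta\in\R^{2p}$, set
\[
W_j=\sqrt n\,(|\widehat\beta_j|-|\widehat\beta_{j+p}|),\qquad\theta_j=\sqrt n\,\beta_j.
\]
For least squares, take $\widehat\beta=(\bm Z^\top\bm Z)^{-1}\bm Z^\top\bm Y$ and $\Gamma=\sigma_\xi^2(1-2p/n)^{-1}\Omega$, and assume:
\begin{itemize}
\item[(O)] $n\ge2(1+\tau)p$ for a fixed $\tau>0$. Either the coordinates of $x$ are independent with $\psi_2$-norm at most $C$, or $\Prob(|F(x)-\E F(x)|\ge t)\le2e^{-t^2/C}$ for all convex $1$-Lipschitz $F$ and all $t>0$.
\end{itemize}
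Conditions (O1)--(O4) of FGLX amount to (R), (O) and (S).

\begin{theorem}\label{thm:ols}
Assume \textup{(R)}, \textup{(O)} and \textup{(S)}. Then $\limsup_n\mathrm{FDR}\le q$. Under \eqref{N}, conditions \textup{(1)--(3)} hold too.
\end{theorem}

\subsection{Coefficient difference with the debiased Lasso}\label{sec:dl}

Let $\widetilde\beta$ minimize $(2n)^{-1}\|\bm Y-\bm Zb\|^2+\lambda_0\|b\|_1$. For $k\in[2p]$, let $\bm z_k$ be the residual from the analogous Lasso regression of $\bm Z_k$ on the other columns, with penalty $\lambda_k$. Take
\[
\widehat\beta_k=\widetilde\beta_k+\frac{\bm z_k^\top(\bm Y-\bm Z\widetilde\beta)}{\bm z_k^\top\bm Z_k},\qquad\Gamma=\sigma_\xi^2\Omega.
\]
Put $s=\|\beta\|_0$, $b_n=\max_k\|\Omega_k\|_0$ and $\rho=\sqrt{L/n}$, and assume:
\begin{itemize}
\item[(L)] $\|u^\top x\|_{\psi_2}\le C$ for all unit vectors $u$. The penalties $\lambda_0,\dots,\lambda_{2p}$ lie in $[C_1\rho,C_2\rho]$, where $C_1$ is a sufficiently large constant.
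\end{itemize}

\begin{theorem}\label{thm:dl}
Assume \textup{(R)}, \textup{(L)}, \textup{(S)} and $(s+b_n)L^2+L^7=o(\sqrt n)$. Then $\limsup_n\mathrm{FDR}\le q$. Under \eqref{N}, conditions \textup{(1)--(3)} hold too.
\end{theorem}

\begin{remark}\label{rem:dl}
The growth condition follows from the assumption $b_ns\log^7(np)=o(\sqrt n)$ of FGLX, and their restricted eigenvalue assumption is not needed. We read their sub-Gaussian assumption as one on the rows, as their proof does. They do not fully specify the penalties; those in (L) are the usual choices behind the Lasso bounds they quote.
\end{remark}

\section{Discussions}\label{sec:disc}

Second moments enter the proof twice. The symmetry of $\Sigma$ makes the two Gaussian tails equal, and the agreement of two moments in each summand carries those tails over to the data. Any other statistic with the expansion in Proposition \ref{prop:main} can be treated in the same way.

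We have not addressed two extensions in FGLX. One is their sketch for estimated moments. The other is their supplementary result on marginal correlations of dependent features. There a null feature need not be centered given $Y$, so Proposition \ref{prop:main} does not apply without a further assumption.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

Section \ref{app:gen} proves the two propositions, and Sections \ref{app:mc}--\ref{app:dl} prove Theorems \ref{thm:mc}--\ref{thm:dl}. Symbols introduced in a section are local to it.

\section{Proofs for Section \ref{sec:mm} (moments matching)}\label{app:gen}

Monotonicity turns pointwise moment bounds into uniform convergence.

\begin{lemma}\label{lem:grid}
Let $M(t)$, $t\ge t_0$, be a random nonincreasing function tending to $0$, and let $\nu=\mu+h_n$ with $h_n\ge1$. Suppose that, uniformly in $t$,
\[
\E M=\mu+o(\nu),\qquad\var M=o(h_n\nu+\nu^2/L).
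\]
Then $\sup_{t\ge t_0}|M(t)-\mu(t)|/\nu(t)=\oP(1)$.
\end{lemma}

\begin{proof}
Fix $\eps\in(0,1)$. The function $\nu$ is continuous and decreases from at most $2p+h_n$ to $h_n$. Choose $t_0<\dots<t_K=\infty$ with $\nu(t_{k+1})=\max\{\nu(t_k)/(1+\eps),h_n\}$. Then $K=O(L/\eps)$, and summing a geometric series gives $\sum_{k<K}h_n/\nu(t_k)=O(1/\eps)$. By Chebyshev's inequality,
\[
\sum_{k<K}\Prob\big(|M(t_k)-\mu(t_k)|>\eps\nu(t_k)\big)\le o(1)\sum_{k<K}\Big(\frac{h_n}{\nu(t_k)}+\frac1L\Big)\to0.
\]
Also $M=\mu=0$ at $t_K$. Outside the listed events, monotonicity on each $[t_k,t_{k+1}]$ gives $(1-\eps)/(1+\eps)\le(M+h_n)/\nu\le(1+\eps)^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}

Put $\delta=1/L$ and take $\lambda=L^2$ in Lemma \ref{lem:lind}, so that
\begin{equation}\label{eq:step}
|\phi(x)-\mathbf 1\{x>0\}|\le1/p\quad\text{for }|x|\ge\delta.
\end{equation}
By \eqref{eq:mills}, shifting $x$ by $O(\delta)$ multiplies $\Pb(x)$ by $1+O(L^{-1/2})$ if $x\le2\sqrt L$. For larger $x$, both values are below $1/p$. Hence, uniformly in $j$ and $t\in\R$,
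\begin{equation}\label{eq:reg}
\cP_j^\pm(t')=(1+o(1))\cP_j^\pm(t)+O(1/p)\quad\text{for }|t'-t|\le2\delta.
\end{equation}

We treat the upper tail; for the lower tail, replace $V_j$ by $-V_j$. Define
\[
U_j=\theta_j+S_j+S_{j+p},\quad V_j=\theta_j+S_j-S_{j+p},\quad
g_j(t)=\sum_{e\in\{-1,1\}}\phi(eU_j-t)\,\phi(eV_j-t).
\]
On the event $\|R\|_\infty\le\delta/2$, the remainders move $U_j$ and $V_j$ by at most $\delta$. There, \eqref{eq:quad} and \eqref{eq:step} give
\begin{equation}\label{eq:sand}
g_j(t+2\delta)-2/p\le\mathbf 1\{W_j\ge t\}\le g_j(t-2\delta)+2/p,\qquad t\ge0.
\end{equation}

Let $\E_G$ denote expectation with $S$ replaced by $G\sim\mathcal N(0,\Gamma)$. Both $g_j(t)$ and $g_j(t)g_\ell(t)$ are sums of positive terms of the form in Lemma \ref{lem:lind}. By (a) and (b), the error in that lemma is $O(L^6B_n^3/\sqrt n)+o(1/L)=o(1/L)$; in particular $\lambda K\to0$. So, uniformly in $j,\ell,t$,
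\begin{equation}\label{eq:comp}
\E g_j=(1+o(1/L))\,\E_Gg_j,\qquad\E g_jg_\ell=(1+o(1/L))\,\E_Gg_jg_\ell.
\end{equation}
By \eqref{eq:step}, $\E_Gg_j(t)$ lies between $\cP_j^+(t+\delta)-4/p$ and $\cP_j^+(t-\delta)+4/p$. With \eqref{eq:reg}, this yields
\begin{equation}\label{eq:mean}
\E g_j(t)=(1+o(1))\cP_j^+(t)+O(1/p).
\end{equation}
Taking expectations in \eqref{eq:sand}, and using (c) and \eqref{eq:reg}, proves \eqref{T}.

Now let $M(t)=\sum_{j\in\cH_0}g_j(t)$ for $t\ge-1$. Since $h_n\to\infty$, \eqref{eq:mean} gives $\E M=\mu+o(\nu)$. If distinct nulls $j,\ell$ are not neighbors, then $g_j$ and $g_\ell$ are independent under the Gaussian law, and \eqref{eq:comp} gives $\cov(g_j,g_\ell)=o(1/L)\,\E g_j\,\E g_\ell$. For the other pairs, $\cov(g_j,g_\ell)\le2\E g_j$. Therefore
\[
\var M\le2(m_n+1)\,\E M+o(1/L)(\E M)^2,
\]
and Lemma \ref{lem:grid} applies. Summing \eqref{eq:sand} gives $M(t+2\delta)-2\le N_+(t)\le M(t-2\delta)+2$, while $\nu(t\pm2\delta)=(1+o(1))\nu(t)$ by \eqref{eq:reg}. This proves \eqref{U}.

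All error bounds depend only on the assumed constants and rates, so the conditional version follows by averaging. \qed

\subsection{Proof of Proposition \ref{prop:three}}

Take $h_n=\mu(\alpha_n)=qa_np_0/(2p)$. On $(0,\alpha_n)$ we have $\mu\ge h_n$. So \eqref{T} gives $\E N_\pm=(1+o(1))\mu$ and \eqref{U} gives $N_\pm=(1+\oP(1))\mu$, uniformly. These imply conditions (1) and (2).

For condition (3), note that $-(\log\cP)'(t)\asymp1+t$ for $t\ge0$, by \eqref{eq:mills}. Integrating from $\cP(0)=1/2$ to $\cP(\alpha_n)\le q/2$ shows that
\[
\alpha_n\ge c,\qquad\alpha_n^2\asymp\log\frac p{qa_n}\lesssim L.
\]
For a small fixed $\eps>0$, the point $\alpha'=\alpha_n-\eps/\alpha_n$ is therefore positive and satisfies $(1+c)h_n\le\mu(\alpha')\le5h_n/4$. By \eqref{U}, $N_+(\alpha')>N_+(\alpha_n)$ with probability tending to one. In that case $t_*=\max\{|W_j|:|W_j|\le\alpha_n\}$ exists and $t_*\ge\alpha'$. Since $\alpha_n<\omega_n$, \eqref{U} and (B) give, with probability tending to one,
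\[
N_-(t_*)\le(5/8+\oP(1))\,qa_n,\qquad\#\{j:W_j\ge t_*\}\ge3a_n/4.
\]
Thus $T_q\le t_*\le\alpha_n$ will follow once $\#\{j\in\cH_1:W_j\le-t_*\}=\oP(a_n)$. If the $|W_j|$ are distinct, this count is at most $1+\#\{j\in\cH_1:W_j<-\alpha_n\}$, and \eqref{N} finishes the proof.

If instead $J=[p]$, we allow for ties by extending \eqref{N} down to $\alpha'$. Fix $K\ge1$. Each of the two products in $\cP_j^-(\alpha')$ either has an argument of $\Pb$ above $K\alpha_n$, or is within a factor $C_K$ of its value at $\alpha_n$, by \eqref{eq:mills}. So $\cP_j^-(\alpha')\le C_K\cP_j^-(\alpha_n)+2e^{-K^2\alpha_n^2/2}$. Letting $t\downarrow\alpha_n$ in \eqref{T} and using \eqref{N} gives $\sum_{j\in\cH_1}\cP_j^-(\alpha_n)=o(a_n)$. Since $p\le a_ne^{C\alpha_n^2}$, a second use of \eqref{T} yields
\[
\frac1{a_n}\sum_{j\in\cH_1}\Prob(W_j\le-\alpha')\le o(1)+4e^{-(K^2/2-C)\alpha_n^2}.
\]
Let $n\to\infty$, then $K\to\infty$, and apply Markov's inequality. \qed

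\medskip
By Theorem \ref{thm:gen} and Proposition \ref{prop:three}, it remains to check for each statistic that \eqref{T}, \eqref{U} and (B) hold with $\omega_n\asymp\theta_{\min}$, and that either $J=[p]$ or there are no ties.

\section{Proofs for Section \ref{sec:mc} (marginal correlation)}\label{app:mc}

\begin{proof}[Proof of Theorem \ref{thm:mc}]
Rescale so that $\E Y^2=1$, and put $w=\bm Y/\|\bm Y\|$. For $t>0$ we have $\E e^{-tY^2}\le\exp(-t+t^2\E Y^4/2)$, so Chernoff's bound gives $\Prob(\|\bm Y\|^2<n/2)\le e^{-cn}$. With a union bound for $\|\bm Y\|_\infty$, we obtain
\[
\|w\|_\infty\le C\log(np)/\sqrt n
\]
outside an event of probability $O(1/p)$. Condition on such a $\bm Y$ and take $J=\cH_0$. The entries of the null columns and of the knockoff columns are independent of each other and of $\bm Y$. Hence $S_j=\bm X_j^\top w$ and $S_{j+p}=\widehat{\bm X}_j^\top w$, $j\in\cH_0$, are independent and centered with variance $\sigma_j^2$, and $S_{j+p}$ is exactly normal.

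In case (i), Proposition \ref{prop:main} applies with $R=0$ and $B_n=C\log(np)$.

In case (ii), the Berry--Esseen theorem \citep[Chapter V]{Pe} bounds the Kolmogorov distance from $S_j$ to $\mathcal N(0,\sigma_j^2)$ by $C\sigma_j^{-3}\E|X_j|^3\sum_i|w_i|^3\le C\|w\|_\infty=O(1/p)$. Conditioning on $S_{j+p}$ then gives \eqref{T}, given $\bm Y$ and hence unconditionally. Given $\bm Y$, each $N_\pm(t)$ is a sum of independent indicators with mean $\mu(t)+O(1)$, and its variance is at most its mean. Lemma \ref{lem:grid} with $M=N_\pm$ gives \eqref{U}.

We turn to (B), in both cases. Conditional normality gives $\max_j|\widehat{\bm X}_j^\top w|=\OP(\sqrt L)$, which bounds every $-W_j$ from above. By H\"older's inequality, $\var(X_jY)\le\|X_j\|_{L_3}^2\|Y\|_{L_6}^2\le C$. So Chebyshev's inequality gives
\[
\Prob\big(|\bm X_j^\top\bm Y|<\sqrt n\,\theta_{\min}/2\big)\le C/\theta_{\min}^2\to0,\qquad j\in\mathcal A.
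\]
By Markov's inequality, only $\oP(a_n)$ of these events occur. Since $\|\bm Y\|/\sqrt n\to1$ in probability, (B) holds with $\omega_n=\theta_{\min}/3$.

Finally, given $(\bm X,\bm Y)$ with $\bm Y\ne0$, the $W_j$ are independent with continuous laws. So the $|W_j|$ are distinct.
\end{proof}

\section{Proofs for Section \ref{sec:ols} (ordinary least squares)}\label{app:ols}

Let $d=2p$, let $x_1,\dots,x_n$ be the rows of $Q=\bm Z\Sigma^{-1/2}$, and put $A=Q^\top Q$. We say that an event holds \emph{with overwhelming probability} if it fails with probability $O(n^{-r})$ for every fixed $r$, uniformly in its parameters. Polynomially many such events may be intersected.

\begin{lemma}\label{lem:inv}
Assume \textup{(O)}, and let $u$ be a nonrandom unit vector. With overwhelming probability, $A$ is invertible and
\[
n\,u^\top A^{-1}u=(1-d/n)^{-1}+O(n^{-1/8}),\qquad\max_i|u^\top A^{-1}x_i|\le C(\log n)/n.
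\]
\end{lemma}

\begin{proof}
The vector $x$ is centered with identity covariance. We use two consequences of (O):
\begin{equation}\label{eq:two}
\|v^\top x\|_{\psi_2}\le C\|v\|,\qquad\var(x^\top Hx)\le Cd\|H\|^2\quad\text{for }H\succeq0.
\end{equation}
For independent coordinates, these follow by multiplying moment generating functions and by expanding the variance. Under convex concentration, apply the hypothesis to $v^\top x$ and to $F=\|H^{1/2}x\|$. Then $\|F-\E F\|_{L_4}\le C\|H\|^{1/2}$ and $(\E F)^2\le d\|H\|$, which bound $F^2-(\E F)^2$ in $L_2$ as required.

\emph{Step 1: the ridge inverse.} For $n^{7/8}\le\eta\le n$, let $G=(A+\eta I)^{-1}$, and define $G_i$ likewise without row $i$. These matrices have norm at most $1/\eta$, and the Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
Gx_i=\frac{G_ix_i}{1+x_i^\top G_ix_i},\qquad0\le u^\top(G_i-G)u\le(u^\top G_ix_i)^2.
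\end{equation}
Reveal the rows one at a time. Since $G_i$ is independent of $x_i$, \eqref{eq:two} and \eqref{eq:sm} show that the martingale differences $\Delta_i$ of $u^\top Gu$ satisfy $\|\Delta_i\|_{L_r}\le C_r\eta^{-2}$. The inequality $\|\sum_i\Delta_i\|_{L_r}\le C_r\sqrt n\max_i\|\Delta_i\|_{L_r}$ for $r\ge2$ \citep{Bu} gives
\begin{equation}\label{eq:burk}
\|u^\top Gu-\E u^\top Gu\|_{L_r}\le C_r\sqrt n\,\eta^{-2}.
\end{equation}
The same holds for $G_1$. Summing over an orthonormal basis and using \eqref{eq:two}, we get $\|x_1^\top G_1x_1-\E\tr G_1\|_{L_2}\le Cn^{3/2}\eta^{-2}$.

Put $\vartheta=(1+\E\tr G_1)^{-1}$, and take expectations in $1=u^\top G(\eta I+A)u$. By \eqref{eq:sm} and Cauchy--Schwarz,
\[
1=\eta\,\E u^\top Gu+n\,\E\frac{(u^\top G_1x_1)(x_1^\top u)}{1+x_1^\top G_1x_1}
=(\eta+n\vartheta)\,\E u^\top G_1u+O(n^{5/2}\eta^{-3}),
\]
because the numerator has $L_2$-norm at most $C/\eta$. The error is $O(n^{-1/8})$. Summing over a basis gives
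\[
\eta\,\E\tr G_1+n(1-\vartheta)=d+O(n^{7/8}).
\]
Thus $\vartheta\ge1-d/n-o(1)\ge c$. Then $\E\tr G_1\le C$, and so $n\vartheta=n-d+O(\eta)$. Substituting back, and applying Markov's inequality to \eqref{eq:burk} with $r$ large, we find that with overwhelming probability
\begin{equation}\label{eq:ridge}
n\,u^\top(A+\eta I)^{-1}u=(1-d/n)^{-1}+O(\eta/n).
\end{equation}

\emph{Step 2: the smallest eigenvalue.} Split $Q$ into its first $\lceil(n+d)/2\rceil$ rows $Q_1$ and the remaining rows $Q_2$, of which there are at least $cn$. Apply \eqref{eq:ridge} to $Q_1$ with $\eta=\kappa n$, for a fixed $\kappa\le1/2$. It gives $\tr(Q_1^\top Q_1+\kappa nI)^{-1}\le C$, with $C$ independent of $\kappa$. So the eigenvectors of $Q_1^\top Q_1$ with eigenvalue at most $\kappa n$ span a space $\mathcal V$ of dimension at most $2C\kappa n$.

An $N\times k$ matrix with independent, centered, isotropic, uniformly sub-Gaussian rows has all its singular values within $C(\sqrt k+t)$ of $\sqrt N$, with probability at least $1-2e^{-t^2}$ \citep[Theorem 4.6.1]{Ve}. Apply this to $Q_2$ and, given $Q_1$, to its restriction to $\mathcal V$. For small $\kappa$, with overwhelming probability, $\|Q_2\|\le C\sqrt n$ and $\|Q_2y\|\ge c\sqrt n\|y\|$ on $\mathcal V$. For $v=y+z$ with $y\in\mathcal V$ and $z\perp\mathcal V$, it follows that
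\[
\sqrt{\kappa n}\,\|z\|\le\|Q_1v\|,\qquad c\sqrt n\,\|y\|\le\|Q_2v\|+C\sqrt n\,\|z\|.
\]
Hence $\|A^{-1}\|\le C/n$. The same argument applies to each $A_i=A-x_ix_i^\top$.

\emph{Step 3: removing the ridge.} Take $\eta=n^{7/8}$. Since $\|A^{-1}-G\|\le\eta\|A^{-1}\|^2\le C\eta/n^2$, the first claim follows from \eqref{eq:ridge}. For the second, Sherman--Morrison gives $|u^\top A^{-1}x_i|\le|u^\top A_i^{-1}x_i|$. Given $A_i$ with $\|A_i^{-1}\|\le C/n$, the last variable has $\psi_2$-norm at most $C/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ols}]
Let $y_k$ be the $k$th column of $\Sigma^{-1/2}$, so that $\|y_k\|\le C$. Then $S=\sqrt n(\widehat\beta-\beta)$ satisfies
\[
S_k=\sum_{i=1}^n\sqrt n\,(y_k^\top A^{-1}x_i)\,\xi_i,\qquad\cov(S_k,S_l\mid\bm Z)=\sigma_\xi^2\,n\,y_k^\top A^{-1}y_l.
\]
By Lemma \ref{lem:inv} and polarization, with overwhelming probability all the weights are $O(\log n/\sqrt n)$ and all the covariances are $\Gamma_{kl}+O(n^{-1/8})$. Since $L\le\log n$, Proposition \ref{prop:main} applies given $\bm Z$, with $J=[p]$, $R=0$ and $B_n=C\log n$.

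For the same $\bm Z$, each $S_k$ is a linear form in $\bm\xi$ with bounded variance, so its $\psi_2$-norm is bounded. Hence $\max_j\big|W_j-|\theta_j|\big|\le2\|S\|_\infty=\OP(\sqrt L)$, and (B) holds with $\omega_n=\theta_{\min}/2$.
\end{proof}

\section{Proofs for Section \ref{sec:dl} (debiased Lasso)}\label{app:dl}

\begin{proof}[Proof of Theorem \ref{thm:dl}]
Let $\widehat\Sigma=\bm Z^\top\bm Z/n$ and $S=\Omega\bm Z^\top\bm\xi/\sqrt n$. The vector $S$ satisfies (a) with $B_n=C$, and its covariance is exactly $\Gamma$. It remains to bound $R=\sqrt n(\widehat\beta-\beta)-S$.

By Bernstein's inequality \citep[Section 2.8]{Ve}, an average of $n$ independent centered variables with bounded $\psi_1$-norms exceeds $t$ in absolute value with probability at most $2e^{-cn\min(t,t^2)}$. So, outside an event of probability $O(1/p)$,
\begin{equation}\label{eq:bern}
\|\widehat\Sigma-\Sigma\|_{\max},\quad\|\Omega\widehat\Sigma-I\|_{\max},\quad\|\bm Z^\top\bm\xi/n\|_\infty,\quad\|S\|_\infty/\sqrt n\quad\text{are all at most }C\rho.
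\end{equation}
We work on the event \eqref{eq:bern}.

First recall the usual Lasso bound. Suppose a response is regressed on columns of $\bm Z$ with penalty $\lambda\asymp\rho$. Suppose the target coefficients are supported on a set $T$ with $|T|\le m=o(1/\rho)$, and the error vector has inner product at most $n\lambda/2$ in absolute value with each regressor. Comparing the objective at the minimizer and at the target shows that their difference $\Delta$ satisfies
\[
\Delta^\top\widehat\Sigma\Delta\le\lambda(3\|\Delta_T\|_1-\|\Delta_{T^c}\|_1).
\]
Thus $\|\Delta\|_1\le4\sqrt m\|\Delta\|$, and \eqref{eq:bern} gives $(c/m-C\rho)\|\Delta\|_1^2\le\Delta^\top\widehat\Sigma\Delta\le3\lambda\|\Delta\|_1$. So $\|\Delta\|_1\le Cm\rho$.

This yields $\|\widetilde\beta-\beta\|_1\le Cs\rho$. For the regression of column $k$, take the error vector to be $\bm Zw_k$, where $w_k=\Omega_k/\Omega_{kk}$. It qualifies by the second bound in \eqref{eq:bern}. Hence $\bm z_k=\bm Z\widehat w_k$ with $\|\widehat w_k-w_k\|_1\le Cb_n\rho$, and therefore
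\[
\frac{\bm z_k^\top\bm Z_k}n=\frac1{\Omega_{kk}}+O(b_n\rho),\qquad
\frac{\bm z_k^\top\bm\xi}n=\frac{S_k}{\sqrt n\,\Omega_{kk}}+O(b_n\rho^2).
\]
The optimality conditions of the Lasso give $|\bm z_k^\top\bm Z_l|\le n\lambda_k$ for $l\ne k$. Insert these bounds in the identity
\[
\widehat\beta_k-\beta_k=\frac{\bm z_k^\top\bm\xi+\sum_{l\ne k}\bm z_k^\top\bm Z_l\,(\beta_l-\widetilde\beta_l)}{\bm z_k^\top\bm Z_k}.
\]
We obtain $\|R\|_\infty\le C\sqrt n\,(s+b_n)\rho^2=o(1/L)$, so Proposition \ref{prop:main} applies with $J=[p]$. Finally, $\max_j\big|W_j-|\theta_j|\big|\le2\|S+R\|_\infty\le C\sqrt L$, and (B) holds with $\omega_n=\theta_{\min}/2$.
\end{proof}

\end{document}
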